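# A SHARP PERTURBATION THRESHOLD FOR CONSTANT BARRIER UPDATES IN FULL-NEWTON STEP METHODS ON FATHI'S MATRIX

Claude

*Autonomous unpublished manuscript*

We study how far the fixed update parameter $\theta$ in the full-Newton step method of Menniche, Zaoui and Benterki can be enlarged on and near their scalable test problem, a linear complementarity problem with Fathi's $n\times n$ matrix. On the test problem itself, every $\theta\le 1/10$ works in every dimension, so $O(\log\frac n\epsilon)$ iterations suffice. We then let each entry of the right-hand side move by at most $\kappa/n^2$, and ask for a $\theta$ that keeps the iterates positive from all central starting points with barrier parameter at most one. For large $n$, a constant $\theta$ does this if $\kappa<(3+2\sqrt2)/4$. If $\kappa>(3+2\sqrt2)/4$, the best $\theta$ has order $1/\sqrt n$, so no choice of fixed $\theta$ improves the bound $O(\sqrt n\log\frac n\epsilon)$. The threshold is the same for every power transformation $t^\nu$ with $\nu\ge1$.

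*Keywords:* Interior-point method, Monotone linear complementarity problem, Lower bound, Fathi matrix

*Classification:* 90C51, 90C33, 65K05

## 1. INTRODUCTION

Full-Newton step interior-point methods (IPMs) solve a monotone linear complementarity problem (LCP) by alternating two operations: the barrier parameter is multiplied by $1-\theta$, and one undamped Newton step is taken. Their theory uses $\theta$ of order $1/\sqrt n$, while their numerical tests often succeed with a constant $\theta$.

Darvay [2] obtained new directions for such methods by applying a function $\psi$ to the centering equation. Kheirfam and Nasrollahi [7] studied power functions in linear optimization, and Grimes and Achache [5] used $\psi(t)=t^{5/2}$ for monotone LCP. Menniche, Zaoui and Benterki [10] took $\psi(t)=t^{5/3}$ and proved the bound $O(\sqrt n\log\frac n\epsilon)$ for $\theta=1/(9\sqrt n)$. They also proposed constant values of $\theta$ as an improvement. The evidence for this in growing dimension is their Example 5.3, where the iteration counts grow like $\log n$.

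The matrix of that example was introduced by Fathi [4] as a hard case for pivoting methods. Dussault, Frappier and Gilbert [3] used it in a lower bound for Newton-min methods. Lower bounds for IPMs, such as those of Todd and Ye [12] and Allamigeon et al. [1], allow adaptive steps but use purpose-built problems. Gu and Roos [6] refuted a conjecture on infeasible full-Newton step methods that had been suggested by experiments. On the positive side, Vladu [13] proved an $\widetilde O(n^{1/3})$ bound with adaptive steps for symmetric M-matrices, and noted that a single short step is easily forced. Fathi's matrix is not an M-matrix. The recent bound of Ma, Végh and Vladu [9] for sufficient matrices keeps the factor $\sqrt n$ in the monotone case.

We show that on Fathi's matrix both the experiments and the theoretical bound are accurate, for right-hand sides that are extremely close to each other. Put
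$$\kappa^*=\frac{3+2\sqrt2}{4}=1.457\ldots$$

- On Example 5.3 of [10], the algorithm of [10] is well defined for all $n\ge2$ and $\theta\le1/10$. We determine its iteration count to within one (Theorem 4.2).
- A sufficiently small constant $\theta$ remains valid for large $n$ if the entries of the right-hand side move by at most $\kappa/n^2$, with $\kappa<\kappa^*$ (Theorem 4.5).
- For $\kappa>\kappa^*$ and large $n$, one such perturbation makes every $\theta\ge C/\sqrt n$ fail from a point of the central path. Each $\theta$ between $C/\sqrt n$ and a small constant also fails from the standard start $x^0=e$, for a suitable perturbation and accuracy $\epsilon<n^{-6}$ (Theorem 4.8).

The last two results hold for each fixed $\psi(t)=t^\nu$ with $\nu\ge1$, which includes the classical direction and that of [5]. The unperturbed entries have modulus at least $2n-2$, so the relative perturbations are $O(n^{-3})$. To our knowledge, neither the dimension-free analysis nor the threshold was known.

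Our tools, a discrete maximum principle and a Green's function, are classical in the theory of difference equations. The construction also uses the known fact that components violating strict complementarity decay like the square root of the barrier parameter (see [11]).

Section 2 puts the test problem in tridiagonal form. Section 3 recalls the algorithm and estimates its steps. Section 4 proves the main results, Section 5 compares them with the experiments of [10], and Section 6 concludes.

Products, quotients and powers of vectors are componentwise. We write $e$ for the all-ones vector, $e_j$ for the $j$th unit vector, and $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms. For a sequence $z$, we put $\bar z_j=(z_{j-1}+z_{j+1})/2$.

## 2. PROBLEM FORMULATION

Given a positive semidefinite matrix $M$ and a vector $q$, the monotone LCP asks for $x,y\in\mathbb R^n$ with
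$$y=Mx+q,\qquad x\ge0,\quad y\ge0,\quad xy=0. \tag{1}$$
A pair is *strictly feasible* if $y=Mx+q$ and $x,y>0$. If such a pair exists, then for every $\mu>0$ exactly one of them satisfies $xy=\mu e$ [8]. It is the *$\mu$-center*, and these centers form the *central path*.

### 2.1. The test problem and its perturbations

From now on $n\ge2$, and $M$ is Fathi's matrix:
$$(M+I)_{ij}=4\min\{i,j\}-2,\qquad q=e-Me+r. \tag{2}$$
Example 5.3 of [10] is the case $r=0$, started at $x^0=y^0=e$. The pair $(e,e+r)$ is strictly feasible whenever $\|r\|_\infty<1$.

The first lemma replaces the dense matrix by a three-term recurrence.

**Lemma 2.1.** Let $\eta=M\xi$ and $z=\xi+\eta$, and put $z_0=-z_1$, $z_{n+1}=z_n$. Then
$$\xi_j=\tfrac12(z_j-\bar z_j),\qquad \eta_j=\tfrac12(z_j+\bar z_j)\qquad(1\le j\le n), \tag{3}$$
$$\max\{\|\xi\|_\infty,\|\eta\|_\infty\}^2\le4n\,\xi^T\eta. \tag{4}$$

*Proof.* The formula $z_i=\sum_l(4\min\{i,l\}-2)\xi_l$ holds for $0\le i\le n+1$. The second difference of $i\mapsto\min\{i,l\}$ is $-1$ at $i=l$ and zero elsewhere, which gives (3).

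Next, $M=LL^T$, where $L$ is lower triangular with diagonal entries $1$ and all lower entries $2$. Its inverse has entries $(-1)^{i-j}L_{ij}$. We have $\eta=L(L^T\xi)$, $\xi=L^{-T}(L^T\xi)$ and $\|L^T\xi\|^2=\xi^T\eta$, so (4) follows from the Cauchy–Schwarz inequality. □

Apply (3) to $\xi=x-e$. The pairs with $y=Mx+q$ then correspond bijectively to the vectors
$$w=x+y-e-r, \tag{5}$$
and, with $w_{n+1}=w_n$,
$$x_j=1+\tfrac12(w_j-\bar w_j),\qquad y_j=r_j+\tfrac12(w_j+\bar w_j)\qquad(2\le j\le n), \tag{6}$$
$$4x_1=2+3w_1-w_2,\qquad 4y_1=2+4r_1+w_1+w_2. \tag{7}$$

## 3. THE SEARCH DIRECTION ON THE TEST MATRIX

Fix $\nu\ge1$ and let $\psi(t)=t^\nu$. The method of [10] has $\nu=5/3$. For a strictly feasible pair with parameter $\mu$, put
$$\mu_+=(1-\theta)\mu,\qquad t=\frac{xy}{\mu_+},\qquad \alpha_j=\alpha(t_j)=\frac{1-t_j^{-\nu}}{\nu}.$$
The Newton system for $\psi(xy/\mu_+)=\psi(e)$ is
$$\Delta y=M\Delta x,\qquad a+b=-\alpha,\qquad\text{where } a=\frac{\Delta x}{x},\quad b=\frac{\Delta y}{y}. \tag{8}$$

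---
**Algorithm 1.** Full-Newton step method with a fixed update

**Require:** $\epsilon>0$, $0<\theta<1$, a strictly feasible pair $(x^0,y^0)$, and $\mu^0>0$.

1. Set $(x,y,\mu)=(x^0,y^0,\mu^0)$.
2. While $x^Ty>\epsilon$, solve (8) and replace $(x,y,\mu)$ by $(x^+,y^+,\mu_+)=(x+\Delta x,\,y+\Delta y,\,(1-\theta)\mu)$.

---

We write $\mu_k=(1-\theta)^k\mu^0$. By (8),
$$\frac{x_j^+y_j^+}{\mu_+}=t_j(1-\alpha_j+a_jb_j). \tag{9}$$
The weighted arithmetic-geometric mean inequality gives $t(1-\alpha(t))\ge1$. Since also $a_jb_j\le\alpha_j^2/4$,
$$1+t_ja_jb_j\le\frac{x_j^+y_j^+}{\mu_+}\le H(t_j),\qquad H(t)=t\Big(1-\frac{\alpha(t)}2\Big)^2. \tag{10}$$
Summing the left inequality and using $\Delta x^T\Delta y\ge0$, we get
$$(x^+)^Ty^+\ge n\mu_+. \tag{11}$$
At a $\mu$-center, the step is a vector independent of $\theta$ multiplied by
$$\alpha_\theta=\frac{1-(1-\theta)^\nu}{\nu}, \tag{12}$$
and this factor increases with $\theta$.

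**Definition 3.1.** The value $\theta$ is *safe for $(n,\kappa)$* if Algorithm 1 keeps all iterates strictly positive for every $r$ with $\|r\|_\infty\le\kappa/n^2$, every start at a $\mu^0$-center with $\mu^0\le1$, and every $\epsilon>0$. We denote the supremum of the safe values by $\theta_n(\kappa)$.

Call component $j$ *centered* if $|x_jy_j/\mu-1|\le\theta/10$, and call a pair centered if all its components are. The next lemma shows that small relative steps preserve this property.

**Lemma 3.2.** Let $K>0$, and let $\theta\le1/10$ be small enough in terms of $K$ and $\nu$. If component $j$ is centered, then $\theta/2\le\alpha_j\le2\theta$. If moreover $\min\{|a_j|,|b_j|\}\le K\theta$, then $x_j^+,y_j^+>0$ and component $j$ is centered at $\mu_+$.

*Proof.* We have $0.9\theta\le t_j-1\le1.23\theta$ and $\alpha(t)=t-1+O((t-1)^2)$, which proves the first claim. Under the second hypothesis, both $a_j$ and $b_j$ are $O(\theta)$. Hence they exceed $-1$, and the right side of (9) is $1+O(\theta^2)$. □

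The relative steps are controlled by a maximum principle. Put
$$m_j=\max\{x_j,y_j\},\qquad R=\frac{\max_jm_j}{\min_jm_j}.$$

**Lemma 3.3.** For every $j$, we have $\min\{|a_j|,|b_j|\}\le R\|\alpha\|_\infty$.

*Proof.* Let $z=\Delta x+\Delta y$. By (3) and (8),
$$(x_i+y_i)z_i+(x_i-y_i)\bar z_i=-2\alpha_ix_iy_i .$$
At an index with $|z_i|=\|z\|_\infty$, the left side has modulus at least $2\min\{x_i,y_i\}\|z\|_\infty$. Thus $\|z\|_\infty\le|\alpha_i|m_i$. By (3), both $|\Delta x_j|$ and $|\Delta y_j|$ are at most $\|z\|_\infty$. Dividing by $m_j$ gives the claim. □

For the lower bound we also need the Green's function of the recurrence.

**Lemma 3.4.** Let $n\ge25$, $\eta=M\xi$ and $z=\xi+\eta$. Suppose that $4\eta_l+V_lz_l=f_l$ with $V_l\ge0$ for $2\le l\le n$. Then, for odd $j\ge3$,
$$z_j=\ell_j\xi_1+\sum_{l=2}^n(-1)^{l+1}G_{jl}f_l,$$
where $0\le\ell_j\le1$ and $0\le G_{jl}\le n$. Moreover,
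$$G_{jl}\ge\frac n{200}\exp\Big(-n\sum_iV_i\Big)\qquad\text{if } j,l\in[n/10,\,9n/10].$$

*Proof.* By (3), the sequence $\zeta_l=(-1)^{l+1}z_l$ satisfies
$$(2+V_l)\zeta_l-\zeta_{l-1}-\zeta_{l+1}=(-1)^{l+1}f_l,\qquad 3\zeta_1+\zeta_2=4\xi_1,\qquad\zeta_n+\zeta_{n+1}=0.$$
Let $\phi$ and $\chi$ solve the homogeneous recurrence with $(\phi_1,\phi_2)=(-\frac14,\frac34)$ and $(\chi_n,\chi_{n+1})=(\frac12,-\frac12)$.

By induction, the increments of $\phi$ start at $1$ and do not decrease. Hence $l-\frac54\le\phi_l\le n(\phi_l-\phi_{l-1})$ for $l\ge2$, and every increment is at most $\prod_i(1+nV_i)\le E:=\exp(n\sum_iV_i)$. Similarly, $\chi$ decreases and $\chi_l\ge n+\frac12-l$.

The Wronskian $D=\phi_l\chi_{l-1}-\phi_{l-1}\chi_l$ does not depend on $l$, so
$$0<D=\tfrac14(3\chi_1+\chi_2)=\tfrac12(\phi_n+\phi_{n+1})\le nE.$$
The boundary value problem therefore has a unique solution. Substitution shows that it is given by the stated formula, with
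$$\ell_j=\chi_j/D,\qquad G_{jl}=\phi_{\min\{j,l\}}\chi_{\max\{j,l\}}/D.$$
The upper bounds follow from $D\ge\chi_2$ and $D\ge(\phi_l-\phi_{l-1})\chi_l\ge\phi_l\chi_l/n$. In the stated range, $G_{jl}\ge(n/10-5/4)(n/10)/(nE)\ge n/(200E)$. □

## 4. ANALYSIS OF THE ALGORITHM

### 4.1. The unperturbed problem

We first show that $R$ is bounded near the central path, uniformly in $n$.

**Lemma 4.1.** Let $r=0$, and let $(x,y)$ be strictly feasible with all products $x_ly_l$ in $[0.8\pi,\pi]$, where $0<\pi\le1$. Then $R\le3.25$.

*Proof.* Put $u=x+y$ and $u_{n+1}=u_n$. Equations (6) and (7) become
$$\bar u_l=2-x_l+y_l\quad(l\ge2),\qquad4y_1=u_1+u_2. \tag{13}$$
Let $U=u_j$ be the largest component of $u$. If $U\le2.9\sqrt\pi$, then $R\le2.9/\sqrt{0.8}<3.25$. So assume that $U>2.9\sqrt\pi$.

If $j=1$, then (13) gives $y_1\le x_1$, whence $U=4y_1-u_2\le(4-2\sqrt{0.8})\sqrt\pi$, a contradiction. Thus $j\ge2$. By (13),
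$$x_l\ge2-U+y_l\qquad(l\ge2). \tag{14}$$
Taking $l=j$ gives $x_j\ge1\ge y_j$. As $U^2>8.41x_jy_j$, it follows that $y_j<0.16x_j$. Consequently,
$$\min\{x_l,y_l\}\ge0.8x_jy_j/U\ge y_j/2\qquad\text{for all } l. \tag{15}$$
Choose a neighbor $i\in\{1,\dots,n\}$ of $j$ with $u_i\le\bar u_j=2-x_j+y_j$.

*Case $i\ge2$.* By (14), $u_i\ge2-U+2y_i$, so $y_i\le y_j$. The function $s\mapsto s+0.8x_jy_j/s$ decreases on $(0,y_j]$, so $u_i\ge y_j+0.8x_j$. Hence $x_j\le10/9$ and $U\le1.29$, and (14) gives $x_l\ge0.7$ for $l\ge2$. By (13) and (15),
$$4y_1=4+4y_2-u_2-u_3\ge4+2y_j-2U=4-2x_j\ge16/9.$$
Therefore $R\le1.29\cdot9/4<3$.

*Case $i=1$, $j=2$.* Now $3y_1=x_1+U$, so $y_1\ge U/3$ and $3u_1=4x_1+U$. The choice of $i$ and (15) yield $4x_2\le6+2y_2-4x_1\le6$. By (15) again, $m_l\le x_2+y_2/2\le1.62$ for all $l$.

If $x_l<1/2$ for some $l\ge2$, then $y_l\ge0.8x_2y_2/x_l\ge y_2$, and (14) gives $x_l\ge2-x_2\ge1/2$, a contradiction. Therefore $R\le\max\{3,3.24\}$. □

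This gives a dimension-free result for the algorithm of [10].

**Theorem 4.2.** Let $\nu=5/3$, $r=0$, $n\ge2$ and $0<\theta\le1/10$. Start Algorithm 1 at a $\mu^0$-center with $\epsilon/n<\mu^0\le1$. Then all iterates are strictly feasible, and the number of iterations is $k_0$ or $k_0+1$, where
$$k_0=\left\lceil\frac{\log(n\mu^0/\epsilon)}{|\log(1-\theta)|}\right\rceil .$$

*Proof.* We show by induction that the iterates are strictly feasible, with
$$x_jy_j\le1,\qquad1-0.9\theta\le t_j\le1+1.2\theta\qquad\text{for all } j. \tag{16}$$
This holds at the start. Whenever it holds, Lemma 4.1 applies, since $0.91/1.12>0.8$.

If $t_j\ge1$, then $0\le\alpha_j\le1-1/t_j\le1.2\theta/(1+1.2\theta)$. If $t_j\le1$, convexity gives $|\alpha_j|\le10\theta|\alpha(0.91)|\le1.03\theta$. In both cases $\alpha_j^2\le0.115\theta$. Lemma 3.3 now yields
$$\max\{|a_j|,|b_j|\}\le4.25\sqrt{0.0115}<1,\qquad t_j|a_jb_j|\le1.12\cdot3.25\cdot4.25\cdot0.115\,\theta\le1.78\theta .$$
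So the next iterate is strictly feasible.

The function $H(t)=0.49t+0.42t^{-2/3}+0.09t^{-7/3}$ is convex, with $H(1)=1$, $H(0.91)<1.008$ and $H(1.12)<1.008$. Hence $H(t_j)\le1+0.08\theta$. By (10),
$$(1-\theta)(1-0.9\theta)\le1-1.78\theta\le\frac{x_j^+y_j^+}{\mu_+}\le1+0.08\theta\le(1-\theta)(1+1.2\theta).$$
Since $(1+0.08\theta)\mu_+\le\mu$, this proves (16) for the next iterate. Together with (11), it also gives $n\mu_k\le(x^k)^Ty^k\le n\mu_{k-1}$ for $k\ge1$, and the iteration count follows. □

### 4.2. Perturbations below the threshold

Let $n\ge4$, $0<g\le1/4$ and $\omega=g/100$. We call $Z\in\mathbb R^n$ a *$g$-envelope for $(r,\mu)$* if
$$g\le Z_l\le1-g,\qquad|Z_{l+1}-Z_l|\le\omega,\qquad Z_1,Z_2\ge\tfrac12+g, \tag{17}$$
$$\sigma_l:=\bar Z_l-Z_l+2|r_l|\le\tfrac12\mu Z_l\qquad(2\le l\le n-1). \tag{18}$$
An envelope bounds $w$ from above, and this keeps one variable of each complementary pair away from zero.

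**Lemma 4.3.** Suppose that $\mu\le\omega$, $\|r\|_\infty\le\omega$, and a $g$-envelope for $(r,\mu)$ exists. Let $(x,y)$ be strictly feasible with $\|xy/\mu-e\|_\infty\le\omega$. Then $y_1\ge g/5$, and $x_l\ge g/5$ for all $l\ge2$.

*Proof.* Let $W=\max_l(w_l-Z_l)$, attained at $j$. Note that $\sigma_l\le\omega$. By (6),
$$w_l=2y_l-2r_l-\bar w_l\ge2y_l-W-Z_l-\sigma_l\qquad(2\le l\le n-1). \tag{19}$$
We claim that $W\le0$. Suppose that $W>0$.

If $j=1$, then (7) and (19) give $4x_1\ge2$ and $4y_1\ge2-6\omega$. This contradicts $x_1y_1\le2\omega$. So $j\ge2$, and (6) gives $x_j\ge1-\omega$, whence $y_j\le2\omega$.

If $j=n$, then (6) and (19) give the contradiction
$$12\omega\ge4(y_n-r_n)=w_{n-1}+3w_n\ge2g-2\omega .$$

So $2\le j\le n-1$, and (6) gives $\bar w_j+\bar Z_j\le2y_j-W+\sigma_j$. Hence some neighbor $i$ of $j$ satisfies
$$w_i\le2y_j-W-Z_i+\sigma_j\le5\omega-W-Z_i. \tag{20}$$
If $i=1$, then (7) gives $4x_1\le15\omega-4g<0$. If $i=n$, then $4y_n=4r_n+w_{n-1}+3w_n\le20\omega-2g<0$. Both are impossible. So (19) applies at $i$, and comparison with (20) yields
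$$2(y_i-y_j)\le\sigma_i+\sigma_j\le\tfrac12\mu(Z_i+Z_j). \tag{21}$$
On the other hand, (5) gives $x_i\le1-Z_i+6\omega$ and $x_j\ge1+Z_j-3\omega$. As $100\omega\le Z_l\le1$,
$$y_i\ge\frac{(1-\omega)\mu}{1-Z_i+6\omega}\ge\mu\Big(1+\frac{Z_i}2\Big),\qquad y_j\le\frac{(1+\omega)\mu}{1+Z_j-3\omega}\le\mu\Big(1-\frac{Z_j}4\Big).$$
This contradicts (21), and the claim is proved.

Now (5) and (19) give $x_l\ge1-Z_l-2\omega\ge g/5$ for $2\le l\le n-1$. By (5), all $w_l\ge-1-\omega$. Hence $x_n=1+(w_n-w_{n-1})/4\ge1/4$. Finally, (7) and (19) give $4y_1\ge g-6\omega$. □

It follows that centered pairs stay centered as long as an envelope exists.

**Lemma 4.4.** Let $\theta\le\omega$ be small enough in terms of $g$ and $\nu$. Suppose that $\mu\le1$, $\|r\|_\infty\le\omega$, and a $g$-envelope for $(r,\mu)$ exists. If $(x,y)$ is strictly feasible and centered at $\mu$, then $(x^+,y^+)$ is strictly feasible and centered at $\mu_+$.

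*Proof.* We first bound $m_l$ from above. All products are at most $2$, and all $w_l\ge-1.1$. Let $w_j$ be the largest component of $w$. If $j\ge2$, then (6) gives $x_j\ge1$, so $y_j\le2$ and $w_j=2y_j-2r_j-\bar w_j\le5.3$. If $j=1$ and $w_1>5$, then (7) gives $x_1>3$ and $y_1>1$, which is impossible. By (5), all $m_l\le7$.

If $\mu\le\omega$, Lemma 4.3 gives $m_l\ge g/5$. Otherwise $m_l\ge\sqrt{\omega/2}\ge g/8$. Thus $R\le56/g$, and Lemmas 3.3 and 3.2 apply with $K=112/g$. □

A parabola provides an envelope for all perturbations below the threshold.

**Theorem 4.5.** Let $\nu\ge1$ and $0\le\kappa<\kappa^*$. There are $\theta_0>0$ and $n_0$, depending only on $\kappa$ and $\nu$, with the following property. If $n\ge n_0$, $\theta\le\theta_0$, $\|r\|_\infty\le\kappa/n^2$, and the start is centered at some $\mu^0\le1$, then all iterates are strictly feasible and centered.

In particular, every $\theta\le\theta_0$ is safe for $(n,\kappa)$. The conclusion also holds for the start $(e,e+r)$ with $\mu^0=1$, provided that $\theta\ge15/n^2$.

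*Proof.* Define $g\in(0,1/4]$ by $\kappa=(1-4g)\kappa^*$, and put $Z_l=P(l/n)$, where
$$P(s)=1-g-2\kappa\big(s-(\sqrt2-1)\big)^2 .$$
Since $2\kappa^*(\sqrt2-1)^2=1/2$ and $2\kappa^*(2-\sqrt2)^2=1$, we have $P(0)=\frac12+g$ and $P(1)=3g$. Thus (17) holds for large $n$. Also $\bar Z_l-Z_l=-2\kappa/n^2$, so $\sigma_l\le0$. Hence $Z$ is a $g$-envelope for every $\mu$, and Lemma 4.4 applies at every iteration. □

### 4.3. Perturbations above the threshold

Fix $\kappa>\kappa^*$ and choose $\kappa'$ with $\kappa^*<\kappa'<\min\{\kappa,2\}$. Throughout this subsection, $n$ is large in terms of $\kappa$, $\kappa'$ and $\nu$.

The perturbation has two parts. The first makes a fixed fraction of the components degenerate, so that they decrease together. The second, much smaller, lowers one of them. That component is then carried through zero by the others.

Put
$$N=\frac n{\sqrt{2\kappa'}},\qquad\lambda_-=\frac54+\sqrt{\frac{N^2}2-\frac3{16}},\qquad\lambda_+=n+\frac12-N.$$
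Then $N>n/2$, and
$$\lambda_+-\lambda_-=\big(1-\sqrt{\kappa^*/\kappa'}\,\big)n+O(1).$$
This is where $\kappa>\kappa^*$ is used. Choose an odd integer $p\in[\lambda_-+1,\lambda_+-1]$, and let $J$ be the set of the other odd integers in this interval. There is a constant $c_0\in(0,1/800]$, depending only on $\kappa'$, such that $|J|\ge800c_0n$. Define
$$d_j=\frac{\operatorname{dist}(j,[\lambda_-,\lambda_+])}N,\qquad F_j=1-d_j^2 .$$
Direct calculation gives
$$3F_1+F_2=2,\qquad3F_n-F_{n-1}=\frac3{2N^2},\qquad0\le F_j-\bar F_j\le\frac1{N^2}\quad(2\le j\le n-1). \tag{22}$$
Moreover, $F_j\ge1/(2N)$ for all $j$, and $d_j\le1/2$ implies $j\in[n/10,9n/10]$.

For a parameter $0\le h\le5n^{-5/2}$, put $w^*_j=(-1)^jF_j$ for $j\ne p$, $w_p^*=-1-2h$, and $w^*_{n+1}=w^*_n$. Our perturbation is
$$r_1=0,\qquad r_j=-\tfrac12(w_j^*+\bar w_j^*)\quad(2\le j\le n). \tag{23}$$
For $h=0$, this means $r_j=\frac12(-1)^{j+1}(F_j-\bar F_j)$ for $2\le j<n$, and $r_n=3(-1)^{n+1}/(8N^2)$. A positive $h$ adds $\frac h2(e_{p-1}+2e_p+e_{p+1})$. Hence
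$$\|r\|_\infty\le\kappa'/n^2+h\le\kappa/n^2 .$$

Let $(x^*,y^*)$ be the pair that corresponds to $w^*$, so that $y^*=Mx^*+q$. By (5)–(7) and (22):

- $x_1^*=0$ and $y_1^*\ge1/2$, while $y_j^*=0$ for $j\ge2$;
- $x_j^*\ge1$ for even $j$, and $x_j^*\ge d_j^2$ for odd $j\ne1,p$;
- $x_j^*=0$ for $j\in J$, and $x_p^*=-h$.

We write $s=n\sqrt\mu$. The next lemma locates nearly central pairs when $s$ is small.

**Lemma 4.6.** Let $s\le c_0/4$. Let $(x,y)$ be strictly feasible, with $\mu/2\le x_jy_j\le3\mu/2$ for $j\ne p$ and $(x_p+h)y_p\le n\mu/2$. Then:

(i) $\|x-x^*\|_\infty\le3s$;

(ii) $y_1\ge1/4$, $y_l\le2\mu$ for even $l$, and $y_l\ge\mu/(6s)$ for $l\in J$;

(iii) $x_j\ge c_0s$ for $j\ne1,p$, and $x_p\ge c_0s-h$.

*Proof.* We have $(x-x^*)^T(y-y^*)\le x^Ty+hy_p\le2n\mu$. By (4), both $\|x-x^*\|_\infty$ and $\|y-y^*\|_\infty$ are at most $3s$. This proves (i) and (ii). It also proves (iii) when $j$ is even or $d_j\ge1/2$.

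For the remaining odd indices, including $p$, apply Lemma 3.4 to $\xi=x-x^*$ with $V=0$:
$$x_j-x_j^*+y_j=\ell_jx_1+4\sum_{l=2}^n(-1)^{l+1}G_{jl}y_l .$$
Since $G_{jj}\ge1$, the term $y_j$ on the left can be absorbed in the sum. By (ii),
$$x_j-x_j^*\ge3\sum_{l\in J}G_{jl}y_l-4\sum_{l\text{ even}}G_{jl}y_l\ge\frac{3n}{200}\cdot\frac{|J|\mu}{6s}-4s^2\ge c_0s. \qquad\square$$

We now fix the constants
$$c_1=\frac{\exp(-24/c_0^2)}{200},\quad\gamma=c_0c_1,\quad s_*=\frac\gamma{17},\quad T_0=\frac\gamma5,\quad T_1=4\nu T_0^{-2\nu}.$$
Call a strictly feasible pair *regular at $\mu$* if all components other than $p$ are centered, and
$$T_0\le t_p\le T_1,\qquad x_p\ge\gamma\theta s .$$
The key lemma shows that $x_p$ does not slow down as it approaches zero.

**Lemma 4.7.** There are $C\ge1$ and $\theta_0>0$, depending only on $\kappa'$ and $\nu$, with the following property. Let $C/\sqrt n\le\theta\le\theta_0$ and $h/4\le s\le s_*$, and let $(x,y)$ be regular at $\mu$. Then Lemma 4.6 applies, and
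$$-3\theta s\le\Delta x_p\le-2\gamma\theta s. \tag{24}$$
If moreover $x_p^+\ge\gamma\theta n\sqrt{\mu_+}$, then $(x^+,y^+)$ is regular at $\mu_+$.

*Proof.* Regularity gives $x_py_p\le T_1\mu$, $y_p\le T_1\mu/(\gamma\theta s)$ and $|\alpha_p|\le T_0^{-\nu}$. Since $n\theta^2\ge C^2$, a large enough $C$ ensures that
$$(x_p+h)y_p\le\frac{n\mu}2,\qquad x_py_p\alpha_p^2\le n\mu\theta^2,\qquad\frac{y_p}{x_p}\le\frac1n,\qquad9n|\alpha_p|y_p\le\gamma\theta s. \tag{25}$$
In particular, Lemma 4.6 applies. Choose $\theta_0\le1/(2\nu)$ so small that Lemma 3.2 holds with $K=3/c_0$.

*Size of the step.* By Lemma 3.2 and (25),
$$\Delta x^T\Delta y\le\tfrac14\sum_jx_jy_j\alpha_j^2\le2n\mu\theta^2 .$$
By (4), $\|\Delta x\|_\infty$ and $\|\Delta y\|_\infty$ are at most $3\theta s$. This proves the left half of (24).

Lemma 4.6 now gives $|a_j|\le3\theta/c_0$ for $j\ne1,p$, and $|b_1|\le\theta$. So all components other than $p$ remain positive and centered. Also $|a_1|\le3\theta$ and $x_1\le5\mu$, whence $|\Delta x_1|\le\theta s^2$.

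*The step at $p$.* Put $\rho_l=y_l/x_l$ for $l\ge2$. We have $\rho_l\le2/(c_0n)^2$ for $l\ne p$, and $\rho_p\le1/n$. Thus every $\rho_l\le1/2$, and $\sum_l\rho_l\le3/(c_0^2n)$. With $z=\Delta x+\Delta y$, equation (8) reads
$$4\Delta y_l+V_lz_l=f_l,\qquad V_l=\frac{4\rho_l}{1-\rho_l},\qquad f_l=-\frac{4\alpha_ly_l}{1-\rho_l}.$$
Apply Lemma 3.4 with $j=p$. As $n\sum_lV_l\le24/c_0^2$, we have $G_{pl}\ge c_1n$ for $l\in J$. The contributions to $z_p$ are as follows.

- The indices in $J$ contribute at most $-c_1n|J|\theta\mu/(3s)\le-4\gamma\theta s$.
- The other odd indices different from $p$ contribute nonpositive terms.
- The even indices contribute at most $\frac n2\cdot n\cdot32\theta\mu=16\theta s^2$.
- The index $p$ contributes at most $8n|\alpha_p|y_p$.
- The boundary term is at most $\theta s^2$.

Using (8), (25) and $17s\le\gamma$, we obtain
$$(1-\rho_p)\Delta x_p=z_p+\alpha_py_p\le-4\gamma\theta s+17\theta s^2+9n|\alpha_p|y_p\le-2\gamma\theta s .$$
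This proves the right half of (24).

*Regularity.* Suppose that $x_p^+\ge\gamma\theta n\sqrt{\mu_+}$. Then $x_p^+\ge0.9\gamma\theta s$, and (24) gives
$$1+a_p\ge\frac{0.9\gamma}{0.9\gamma+3}\ge T_0 .$$
As $a_p<0$, we have $1+b_p\ge1-\alpha_p>0$. Thus $y_p^+>0$, and the new value of $t_p$ satisfies
$$t_p^+=\frac{t_p(1+a_p)(1+b_p)}{1-\theta}\ge t_p(1-\alpha_p)(1+a_p)\ge T_0 .$$
Finally, put $\beta=1-1/(2\nu)\le1-\theta$. For $t\ge T_0$,
$$H(t)=t\big(\beta+(1-\beta)t^{-\nu}\big)^2\le\beta^2t+T_0^{-2\nu}.$$
By (10), $t_p^+\le\beta T_1+2T_0^{-2\nu}=T_1$. □

We can now choose $h$ so that the algorithm leaves the positive orthant.

**Theorem 4.8.** Let $\nu\ge1$ and $\kappa>\kappa^*$. There are $C$, $\theta_0>0$ and $n_0$, depending only on $\kappa$ and $\nu$, such that the following holds for $n\ge n_0$ and $\epsilon<n^{-6}$.

(a) For each $\theta\in[C/\sqrt n,\theta_0]$, there is $r$ with $\|r\|_\infty\le\kappa/n^2$ for which Algorithm 1, started at $(e,e+r)$ with $\mu^0=1$, produces a negative component.

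(b) There is a single $r$ with $\|r\|_\infty\le\kappa/n^2$ for which the first step from the $n^{-7}$-center produces a negative component for every $\theta\in[C/\sqrt n,1)$.

*Proof.* We use the perturbation (23) and the constants of Lemma 4.7, and we decrease $\theta_0$ when needed.

(a) Put $s_k=n\sqrt{\mu_k}$. Let $k_1$ be the first index with $s_k\le s_*$, and let $k_2>k_1$ be the last index with $\mu_k\ge n^{-7}$. We let $h$ vary in $[0,h_*]$, where $h_*=4s_{k_2}\le5n^{-5/2}$. By (11), the algorithm does not stop at any iterate $k\le k_2$.

*The iterations up to $k_1$.* Let $g=s_*^2/300$, and define
$$Z_l=F_l+g\,\Phi(d_l),\qquad\Phi(d)=\begin{cases}8d^2-1,&d\le1/2,\\8d-3,&d\ge1/2.\end{cases}$$
For $d_l\le1/2$, we have $\frac34\le Z_l\le1-g$. For $d_l\ge1/2$, we have $g\le Z_l\le\frac34+5g$. Also $d_1,d_2=1/\sqrt2+O(1/n)$, and consecutive values of $Z$ differ by $O(1/n)$. Thus (17) holds.

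The second differences of $\Phi(d_l)$ are at most $16/N^2$, and they vanish where $d_l\ge0.6$. By the formulas after (23), it follows that $\sigma_l=0$ where $d_l\ge0.6$. Elsewhere $Z_l\ge1/2$ and
$$\sigma_l\le\frac{32g}{n^2}+2h\le\frac{s_*^2}{8n^2}.$$
So $Z$ is a $g$-envelope whenever $\mu\ge s_*^2/(2n^2)$. This covers $\mu_0,\dots,\mu_{k_1}$.

The start is centered, because $\kappa/n^2\le\theta/10$. By Lemma 4.4, the iterates up to $k_1$ are strictly feasible and centered. Lemma 4.3 gives $x_p^{k_1}\ge g/5>\gamma\theta s_{k_1}$, so iterate $k_1$ is regular.

*The choice of $h$.* Let $\mathcal H$ be the set of those $h\in[0,h_*]$ for which
$$x_p^k>\gamma\theta s_k\qquad(k_1\le k\le k_2). \tag{26}$$
As long as these inequalities hold, even weakly, Lemma 4.7 shows that the iterates are regular, and in particular strictly positive. The Newton step is continuous at positive pairs, so $\mathcal H$ is relatively open.

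For $h=0$, Lemma 4.6(iii) and (24) give inductively
$$x_p^{k+1}\ge(c_0-3\theta)s_k>\gamma\theta s_{k+1},$$
provided that $\theta_0<c_0/4$. Thus $0\in\mathcal H$. For $h=h_*$, iterate $k_2$ cannot be regular, since Lemma 4.6(i) would give $x_p^{k_2}\le-h_*+3s_{k_2}<0$. Thus $h_*\notin\mathcal H$.

Let $\hat h>0$ be the least element of $[0,h_*]\setminus\mathcal H$, and let $k$ be the first index at which (26) fails for $\hat h$. All earlier iterates are strictly positive, so $x_p^k$ is continuous in $h$ at $\hat h$. Since $[0,\hat h)\subset\mathcal H$, we get $x_p^k=\gamma\theta s_k$. Hence iterate $k$ is regular, and (24) gives
$$x_p^{k+1}\le-\gamma\theta s_k<0 .$$

(b) Take $\theta_1=C/\sqrt n$ and $\mu=n^{-7}$. By the implicit function theorem, the $\mu$-center depends continuously on $h\in[0,4s]$. For $h=0$, Lemma 4.6 gives $x_p\ge c_0s>\gamma\theta_1s$. For $h=4s$, we have $x_p<\gamma\theta_1s$, since otherwise the center would be regular and Lemma 4.6(i) would give $x_p<0$.

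So for some $h$ the center has $x_p=\gamma\theta_1s$. It is regular, and (24) gives $x_p^+<0$ for $\theta=\theta_1$. By (12), the same holds for every larger $\theta$. □

Combining the two sides gives the threshold.

**Theorem 4.9.** Fix $\nu\ge1$ and $\kappa\ge0$. As $n\to\infty$,
$$\theta_n(\kappa)=\begin{cases}\Theta(1),&\kappa<\kappa^*,\\[2pt]\Theta(1/\sqrt n),&\kappa>\kappa^*.\end{cases}$$
Consider runs from the $1$-center with $\|r\|_\infty\le\kappa/n^2$ and $\epsilon\le1$. If $\kappa<\kappa^*$, some safe $\theta$ needs $O(\log\frac n\epsilon)$ iterations. If $\kappa>\kappa^*$, every safe $\theta$ needs $\Omega(\sqrt n\log\frac n\epsilon)$ iterations.

*Proof.* The case $\kappa<\kappa^*$ follows from Theorem 4.5, because centered pairs have $x^Ty\le2n\mu$. For $\kappa>\kappa^*$, Theorem 4.8(b) gives $\theta_n(\kappa)\le C/\sqrt n$, and (11) gives the lower bound on the iterations.

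It remains to recall the standard argument that $\theta=c/\sqrt n$ is safe for a small $c=c(\nu)$. If $\|xy/\mu-e\|\le c$, then $\|t-e\|$ and $\|\alpha\|$ are $O(c)$. Monotonicity gives $\sum_jt_j(a_j^2+b_j^2)\le\sum_jt_j\alpha_j^2$, so $\|a\|$ and $\|b\|$ are $O(c)$. For small $c$, the next iterate is therefore positive, and (9) gives $\|x^+y^+/\mu_+-e\|=O(c^2)\le c$. □

## 5. COMPARISON WITH THE NUMERICAL EXPERIMENTS

In this section $\nu=5/3$. Table 1 compares Theorem 4.2, for $\mu^0=1$, with the counts reported in Table 4 of [10].

**Tab. 1.** Iterations on the test problem for $\theta=0.1$ and $\epsilon=10^{-4}$.

| $n$ | 50 | 100 | 500 | 1000 |
|---|---|---|---|---|
| Theorem 4.2 | 125 or 126 | 132 or 133 | 147 or 148 | 153 or 154 |
| Reported in [10] | 125 | 132 | 147 | 154 |

The constants in Theorem 4.8 are far too large for these dimensions. If $q$ is allowed to be far from $e-Me$, the same matrix admits an example with small constants.

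**Example 5.1.** For every $n\ge4$, there is a vector $q$ such that the first step from the $1$-center is not strictly feasible whenever $\alpha_\theta\ge\sqrt{32/(3n)}$.

To construct it, let $p=\lceil3n/4+1/2\rceil$ and $\xi=e-\frac n2e_p$. Put $\tau_j=j-\frac12$, so that $3n/4\le\tau_p\le3(n+1)/4$. By (2),
$$((M+I)\xi)_j=4n\tau_j-2\tau_j^2+\tfrac12-2n\min\{\tau_j,\tau_p\}.$$
Hence $(M\xi)_j<n^2/2$ for $j\ne p$, while
$$(M\xi)_p=2\tau_p(n-\tau_p)+\frac{n-1}2\ge\frac38n(n-2).$$
Put $u=\xi/(\sqrt2\,n)$ and $v=Mu$. Then $u_j>0$ and $u_jv_j<1/4$ for $j\ne p$, while $u_p<0<v_p$. So each equation $u_j/x_j+v_jx_j=1$ has a positive root $x_j$.

Let $y=e/x$ and $q=y-Mx$. Then $(x,y)$ is the $1$-center, and the solution of (8) is $-\alpha_\theta(u,v)$. The positive number $B=v_p/y_p$ satisfies
$$B(B-1)=-u_pv_p\ge\frac{3(n-2)^2}{32n},\qquad\text{so}\qquad B\ge\frac12+\sqrt{\frac3{32n}}\,(n-2)\ge\sqrt{\frac{3n}{32}} .$$
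Thus $y_p^+=y_p(1-\alpha_\theta B)\le0$, as claimed.

**Tab. 2.** Dimensions in which Example 5.1 defeats the constant updates of [10].

| $\theta$ | 0.1 | 0.3 | 0.5 | 0.7 | 0.9 |
|---|---|---|---|---|---|
| Fails for all $n\ge$ | 1143 | 148 | 64 | 40 | 31 |

**Remark 5.2.** Since $\alpha_\theta=\theta+O(\theta^2)$, an update that is valid on Fathi's matrix for all $q$ is at most $(3.27+o(1))/\sqrt n$. So for large $n$, the default $1/(9\sqrt n)$ of [10] is within a factor of $30$ of the best fixed update on this one matrix.

## 6. CONCLUSION

We have proved that the algorithm of [10] with $\theta=1/10$ solves its scalable test problem in $O(\log\frac n\epsilon)$ iterations. For every power transformation $t^\nu$ with $\nu\ge1$, small constant updates survive perturbations of the right-hand side up to the asymptotic radius $(3+2\sqrt2)/(4n^2)$. Beyond this radius the largest safe update drops to order $1/\sqrt n$, and the iteration bound of [10] has the best order attainable with a safe fixed update.

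Several cases are not covered. We have not treated $\kappa=\kappa^*$, nor the values $\theta>1/10$ on the unperturbed problem. For $\theta>\theta_0$, we have proved failure only from a point of the central path, and not from $x^0=e$. The lower bounds concern fixed updates, and the worst-case behavior of adaptive updates on Fathi's matrix is left open.
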